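# A Short Proof of the Radan Regret Bound on Product Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

**We give a short proof of the regret bound for Radan, the Riemannian optimizer of Yuan, Liu and Nie.** The original argument splits the regret into four sums and estimates them separately. We use one inequality instead: the sum of the squared norms of Radan's update directions is at most twice the sum stored in its step size. It follows from summation by parts, and it reduces the theorem to the usual calculation for adaptive gradient descent. The resulting bound has no logarithm and no factor $1/(1-\beta_1)$.

The published inequality needs a correction, because it can fail when the gradient bound $G$ is small. With two of its terms rescaled, we prove it for every $G$. **Exactly as printed, it follows whenever $G\ge\max\{1,1/(2D_\infty)\}$, where $D_\infty$ bounds the diameter.** Since $G$ is only an upper bound, every instance admits such a choice.

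## 1 Introduction

Yuan, Liu and Nie [1] reduce fuzzy clustering on a product manifold to a single Riemannian optimization problem. They solve it with Radan, a Riemannian version of Adan [2]. Their main theorem, [1, Theorem 3.1], bounds the regret of Radan on geodesically convex objectives. Their convergence result, [1, Theorem 3.2], is a consequence of it.

The difficulty is that Radan uses three different vectors. The regret is controlled by the gradient $g_t$. The iterate moves along a combination $u_t$ of two moving averages. The step size is computed from an extrapolated gradient $z_t$. At a single step, $z_t$ can vanish while the other two do not.

We therefore compare $u_t$ with $z_t$ only after summing over time. The three linear recursions in Radan have a common form, and for that form the cross term in a sum of squares is nonnegative. This gives

$$\sum_{t\le T}|u_t|^2\le 2\sum_{t\le T}|z_t|^2 .$$

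Our contributions are as follows.

- We prove a three-term regret bound under the assumptions of [1], using no lemma from that paper (Theorem 3.1).
- We deduce the published bound with all its numerical constants, after correcting the scale of two terms. We also obtain the convergence result under a weaker decay condition (Theorem 3.2).
- We show by an example on the real line that a correction is necessary (Theorem 3.3).

## 2 Preliminaries

### 2.1 Notations

Let $\mathcal M$ be a Riemannian manifold, such as a product of constant-curvature spaces. We write $d$ for its distance, $\operatorname{Exp}$ and $\operatorname{Log}$ for its exponential and logarithmic maps, and $|\cdot|$ for the norm of a tangent vector. For an objective $f$ with minimizer $y^*$ and iterates $y_t$, put

$$g_t=\operatorname{grad}f(y_t),\qquad \ell_t=\operatorname{Log}_{y_t}(y^*),\qquad d_t=|\ell_t|=d(y_t,y^*),\qquad R_T=\sum_{t=1}^T\big(f(y_t)-f(y^*)\big).$$

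The constants $G>0$, $D=D_\infty>0$ and $\zeta\ge1$ bound the gradients, the diameter and the curvature factor. The precise assumptions are in Appendix A.1.1.

For a sequence $x=(x_t)$ in an inner product space, we write

$$\Delta x_t=x_t-x_{t-1},\qquad \|x\|_T=\Big(\sum_{t=1}^T|x_t|^2\Big)^{1/2}.$$

Products of sequences are taken term by term.

### 2.2 Radan on Product Manifolds

Radan carries its stored vectors from $y_{t-1}$ to $y_t$ by parallel transport, which is a linear isometry. Composing these maps identifies the tangent space at each time $t$ with $T_{y_1}\mathcal M$. Under this identification the transports drop out of the notation. With $a_t=\beta_{1t}$ and $b_t=\beta_{2t}$, the algorithm is

$$\begin{aligned}
m_t&=a_tm_{t-1}+(1-a_t)g_t, & v_t&=b_tv_{t-1}+(1-b_t)\Delta g_t,\\
z_t&=g_t+b_t\Delta g_t, & n_t&=\beta_{3t}n_{t-1}+(1-\beta_{3t})|z_t|^2,\\
u_t&=m_t+b_tv_t, & \alpha_t&=\eta_t/\sqrt{n_t}+\epsilon_t,\\
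y_{t+1}&=\operatorname{Exp}_{y_t}(-\alpha_tu_t).
\end{aligned}\tag{1}$$

We use the parameters of the proof in [1, Appendix A.1]. The sequences $a_t\in[0,\beta_1]$ and $b_t\in[0,\beta_2]$ are nonincreasing, with $\beta_1,\beta_2<1$. The remaining parameters are $\eta_t=\eta/\sqrt t$, $\beta_{3t}=1-1/t$ and $\epsilon_t=0$.

As in the code of [1], the initial values $m_0,v_0,g_0,n_0$ are zero. We take $g_1\neq0$, so that the step size is defined. Since $tn_t=(t-1)n_{t-1}+|z_t|^2$, the step size is

$$\alpha_t=\frac{\eta}{\|z\|_t}.\tag{2}$$

### 2.3 The Published Bound

Theorem 3.1 of [1], in its Equations (10) and (60), asserts that

$$R_T\le P_1+P_2+P_3+P_4+P_5,\tag{3}$$

where

$$P_1=\frac{\zeta(3-2\beta_1)\eta G^2\sqrt T\sqrt{1+\log T}}{2(1-\beta_1)^3},\qquad
P_2=\frac{2\eta\beta_1G\sqrt T}{(1-\beta_1)^3},\qquad
P_3=\frac{(1+2\beta_2)GD^2\sqrt T}{2(1-\beta_1)\eta},$$

$$P_4=\sum_{t=1}^T\frac{4D^2G^2\beta_{2t}}{1-\beta_1},\qquad
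P_5=\sum_{t=1}^T\frac{\sqrt t\,(1+2\beta_2)GD^2\beta_{1t}}{\eta(1-\beta_1)}.$$

Appendix B discusses earlier work and the sources of the tools we use.

## 3 Our proposed proof

### 3.1 The Naive Comparison

By (2), the step size is small when the vectors $z_t$ have been large. It is tempting to claim that $|z_t|\ge|g_t|$, as in the argument for [1, Equation (45)]. This fails in general: if $g_{t-1}=(1+1/b_t)g_t\neq0$, then $z_t=0$. The shortfall, however, comes from a large earlier gradient, which has already entered the step size. This suggests comparing sums.

### 3.2 Regret of Radan

Solving the two moving averages in (1) for their inputs gives

$$z=g+b\,\Delta g,\qquad g=m+\frac{a}{1-a}\,\Delta m,\qquad b\,\Delta g=b\,v+\frac{b^2}{1-b}\,\Delta v.\tag{4}$$

Each right side has the form $px+q\Delta x$, with $p$ and $q$ nonnegative and nonincreasing. We show that the two summands of any such expression have a nonnegative inner product as sequences. This yields $\|u\|_T^2\le2\|z\|_T^2$, and then the following bound.

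**Theorem 3.1.** *Under Assumptions 1–5, for every $T\ge1$,*

$$R_T\le\frac{3}{\sqrt2}\,\zeta\eta G\sqrt T+\frac{(1+2\beta_2)GD^2\sqrt T}{2\eta}+2GD\sum_{t=1}^T(\beta_{1t}+\beta_{2t}).\tag{5}$$

See Appendix A.1 for the proof.

### 3.3 Recovering the Published Bound

Multiplying $f$ by $\lambda>0$ leaves the iterates unchanged and multiplies both $R_T$ and $G$ by $\lambda$. The terms $P_1$ and $P_4$ are multiplied by $\lambda^2$, so they have the wrong scale. Only these two terms need to change.

**Theorem 3.2.** *Under Assumptions 1–5, for every $T\ge1$,*

$$R_T\le\frac{P_1}{G}+P_2+P_3+\frac{P_4}{2GD}+P_5.\tag{6}$$

*In particular, (3) holds as printed whenever $G\ge\max\{1,1/(2D)\}$. For any $G$, we have $R_T/T\to0$ provided that $\frac1T\sum_{t\le T}(\beta_{1t}+\beta_{2t})\to0$.*

See Appendix A.2 for the proof. Some restriction on $G$ in (3) is unavoidable, even for long horizons.

**Theorem 3.3.** *For every $T\ge100$, there is an instance on $\mathcal M=\mathbb R$ that satisfies Assumptions 1–5 with some $G<1$ and violates (3).*

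See Appendix A.3 for the proof.

## 4 Comparison

**Q1: What has become simpler?** The only earlier proof for Radan that we know is [1, Appendix A.1.2], which runs from Equation (20) to Equation (60). The table shows what replaces each part.

| Step in [1] | Here |
|---|---|
| Dividing by $1-\beta_{1t}$ and splitting into four sums, (27)–(31) | The direction $u_t$ is kept whole |
| Two momentum errors, one split again by Young's inequality, (34)–(36), (49)–(51), (57) | One bound on $\lvert u_t-g_t\rvert$ |
| Expansion of $m_t$, weighted Cauchy–Schwarz, geometric series, comparison of $z_t$ with $g_t$, and a double sum, (37)–(48) | Not needed |
| Step-length estimate with a harmonic sum, (52)–(56) | Lemmas 1 and 2, then a telescoping sum |

**Q2: Is any difficulty hidden?** Both of our lemmas are proved in full from summation by parts. The one curvature input is the cosine inequality, which is already a hypothesis of the theorem in [1].

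**Q3: Why does the published statement need a correction?** Equation (56) of [1] drops the factor $1/\sqrt{n_t}$, and its Equation (57) squares the right side of Cauchy–Schwarz. These steps produce the two wrongly scaled terms.

Our proof also avoids two other gaps. One is the pointwise comparison in Section 3.1. The other is in Equation (32) of [1], which enlarges the coefficient $1/(1-\beta_{1t})$ on terms that may be negative. Phuong and Phong [4] identified the same problem in the original analysis of AMSGrad.

## 5 Conclusion

The recursions of Radan imply $\|u\|_T^2\le2\|z\|_T^2$ for every gradient sequence. Given this inequality, Radan can be analyzed as adaptive gradient descent with a gradient error of at most $2G(\beta_{1t}+\beta_{2t})$. This gives the corrected regret theorem of [1] and its convergence statement.

## 6 Limitation

We do not prove (3) for all $G$, because it is false. We have not determined whether $G\ge1$ alone suffices for it. As in [1], the iterates are assumed to stay in a bounded region where $f$ is geodesically convex, and convergence means vanishing average regret. The convergence statement does not cover the constant parameters used in the experiments of [1].

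# A Proofs of Theorems

## A.1 Proof of Theorem 3.1

### A.1.1 Assumptions

The parameters are those of Section 2.2. The following are the five assumptions of [1], in the form in which they are used there.

**Assumption 1.** The iterates and $y^*$ lie in a geodesically convex set of diameter at most $D$.

**Assumption 2.** For a constant $\zeta\ge1$, each step satisfies the cosine inequality

$$d_{t+1}^2\le d_t^2+2\alpha_t\langle u_t,\ell_t\rangle+\zeta\alpha_t^2|u_t|^2.\tag{7}$$

This is Equation (15) of [1] with the update substituted. By [3, Corollary 8], it holds with $\zeta=\sqrt{|\kappa|}D/\tanh(\sqrt{|\kappa|}D)$ when the sectional curvature is at least $\kappa$, where $\kappa\le0$. For $\kappa=0$ this value is read as $1$.

**Assumption 3.** For all $t$, we have $|g_t|\le G$.

**Assumption 4.** The transports are linear isometries. This was used to write (1).

**Assumption 5.** The objective $f$ is differentiable and geodesically convex on the set in Assumption 1.

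### A.1.2 Proof Details

We use two facts about the recursions, proved in Appendix A.1.3.

**Lemma 1.** *For every $T$, we have $\|u\|_T^2\le2\|z\|_T^2$.*

**Lemma 2.** *For every $t$, we have $|u_t-g_t|\le2G(a_t+b_t)$ and $|u_t|\le\frac32G$.*

*Proof of Theorem 3.1.* The function $s\mapsto f(\operatorname{Exp}_{y_t}(s\ell_t))$ is convex on $[0,1]$, and its slope at $0$ is $\langle g_t,\ell_t\rangle$. Hence

$$f(y_t)-f(y^*)\le-\langle g_t,\ell_t\rangle\le-\langle u_t,\ell_t\rangle+D|u_t-g_t|.$$

By (7) and Lemma 2,

$$f(y_t)-f(y^*)\le\frac\zeta2\,\alpha_t|u_t|^2+\frac{d_t^2-d_{t+1}^2}{2\alpha_t}+2GD(a_t+b_t).\tag{8}$$

Consider the first term. If $u_t\ne0$, then (2) and Lemma 1 give

$$\alpha_t|u_t|^2\le\sqrt2\,\eta\,\frac{\|u\|_t^2-\|u\|_{t-1}^2}{\|u\|_t}\le2\sqrt2\,\eta\,\big(\|u\|_t-\|u\|_{t-1}\big).$$

If $u_t=0$, both ends of this inequality vanish. Summing and using Lemma 2, we get

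$$\sum_{t=1}^T\alpha_t|u_t|^2\le2\sqrt2\,\eta\,\|u\|_T\le3\sqrt2\,\eta G\sqrt T.\tag{9}$$

For the second term, $1/\alpha_t=\|z\|_t/\eta$ is nondecreasing, and $|z_t|\le(1+2\beta_2)G$. With $1/\alpha_0:=0$, we get

$$\sum_{t=1}^T\frac{d_t^2-d_{t+1}^2}{\alpha_t}\le\sum_{t=1}^Td_t^2\Big(\frac1{\alpha_t}-\frac1{\alpha_{t-1}}\Big)\le\frac{D^2}{\alpha_T}\le\frac{(1+2\beta_2)GD^2\sqrt T}{\eta}.\tag{10}$$

Summing (8) and inserting (9) and (10) proves (5). ∎

### A.1.3 Proof of Lemmas

Both proofs use summation by parts. If $x_0=0$ and the $w_t$ are scalars, then

$$\sum_{t=1}^Tw_t\,\Delta x_t=w_Tx_T+\sum_{t=1}^{T-1}(w_t-w_{t+1})x_t.\tag{11}$$

*Proof of Lemma 1.* Let $x_0=0$, and let $p,q$ be nonnegative nonincreasing sequences. We have $2\langle x_t,\Delta x_t\rangle=|x_t|^2-|x_{t-1}|^2+|\Delta x_t|^2$. Applying (11) to the sequence $|x_t|^2$ therefore gives

$$2\sum_{t=1}^Tp_tq_t\langle x_t,\Delta x_t\rangle\ge\sum_{t=1}^Tp_tq_t\big(|x_t|^2-|x_{t-1}|^2\big)\ge0.$$

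Thus $\|px+q\Delta x\|_T^2\ge\|px\|_T^2+\|q\Delta x\|_T^2$. This applies to all three identities in (4), because $s/(1-s)$ and $s^2/(1-s)$ increase on $[0,1)$. Using the first identity and then the other two, we obtain

$$\|z\|_T^2\ \ge\ \|g\|_T^2+\|b\,\Delta g\|_T^2\ \ge\ \|m\|_T^2+\|bv\|_T^2\ \ge\ \tfrac12\|m+bv\|_T^2=\tfrac12\|u\|_T^2.\qquad∎$$

*Proof of Lemma 2.* The vector $m_t$ is a convex combination of $m_{t-1}$ and $g_t$, so $|m_t|\le G$ by induction.

Next, $v_t=\sum_{j=1}^tw_j\Delta g_j$, where $w_j=(1-b_j)b_{j+1}\cdots b_t$. These weights are nonnegative, and they are nondecreasing in $j$ because $(1-b_j)b_{j+1}\le1-b_j\le1-b_{j+1}$. So (11) gives $|v_t|\le2w_tG=2(1-b_t)G$. Therefore

$$|u_t-g_t|=|a_t(m_{t-1}-g_t)+b_tv_t|\le2G(a_t+b_t),\qquad |u_t|\le G+2b_t(1-b_t)G\le\tfrac32G.\qquad∎$$

**Remark.** The proof bounds $\sum_t-\langle g_t,\ell_t\rangle$ by the right side of (5), so it also covers three variants.

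- The objective may be a different geodesically convex function $f_t$ at each step.
- Each factor of a product manifold may keep its own scalar $n_t$, as described in [1, Section 3.3]. Suppose that Assumptions 1–4 and $g_1\ne0$ hold on each factor. The inner product splits over the factors, so the regret is at most the sum of their bounds (5).
- A nonincreasing $\epsilon_t\ge0$ may be kept in (1). Then (10) still holds, and (5) gains the term $\frac98\zeta G^2\sum_{t\le T}\epsilon_t$.

## A.2 Proof of Theorem 3.2

Since $3-2\beta_1\ge3(1-\beta_1)$, we have

$$\frac{P_1}{G}\ge\frac32\zeta\eta G\sqrt{T(1+\log T)},\qquad P_3\ge\frac{(1+2\beta_2)GD^2\sqrt T}{2\eta},\qquad\frac{P_4}{2GD}\ge2GD\sum_{t=1}^T\beta_{2t}.$$

The inequalities $2D\le\eta/\sqrt t+\sqrt t\,D^2/\eta$ and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ give

$$2GD\sum_{t=1}^T\beta_{1t}\le2\eta\beta_1G\sqrt T+\sum_{t=1}^T\frac{\sqrt t\,GD^2\beta_{1t}}{\eta}\le P_2+P_5.$$

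If $T\ge3$, then $1+\log T\ge2$, so (6) follows from (5) term by term.

If $T\le2$, we use $f(y_t)-f(y^*)\le GD$ and the arithmetic–geometric mean inequality:

$$R_T\le TGD\le\sqrt{3T}\,GD\le\frac32\eta G\sqrt T+\frac{GD^2\sqrt T}{2\eta}\le\frac{P_1}G+P_3.$$

This proves (6). When $G\ge1$ and $2GD\ge1$, its right side is at most that of (3).

Finally, $R_T\ge0$, and dividing (5) by $T$ gives the convergence statement. The hypotheses of [1, Theorem 3.2] are $\frac1T\sum_{t\le T}\sqrt t\,\beta_{1t}\to0$ and $\frac1T\sum_{t\le T}\beta_{2t}\to0$. They imply ours because $\sqrt t\ge1$. ∎

## A.3 Proof of Theorem 3.3

Take $\beta_1=\beta_2=0$ and $\eta=\zeta=1$. Let $r=\pi/5$, and use the domain $[-r,r]$, so that $D=2r$. Define

$$x_1=r,\qquad x_{t+1}=x_t-\frac{\operatorname{sign}(x_t)}{\sqrt t}.$$

No $x_t$ is zero, because $x_t-r$ is algebraic and $r$ is not. Fix $T\ge100$, and put

$$G=\frac1{15\sqrt{1+\log T}},\qquad\delta=\min\{|x_1|,\dots,|x_T|,r/T\},\qquad
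f(x)=\begin{cases}Gx^2/(2\delta),&|x|\le\delta,\\ G(|x|-\delta/2),&|x|\ge\delta.\end{cases}$$

The function $f$ is convex and continuously differentiable, with $|f'|\le G$ and $y^*=0$.

Start Radan at $y_1=r$. By induction, for $t\le T$ we have $y_t=x_t$, $u_t=z_t=g_t=G\operatorname{sign}(x_t)$ and $\alpha_t=1/(G\sqrt t)$. The points $y_2=r-1$ and $y_3=r-1+1/\sqrt2$ lie in $[-r,r]$. Every later step points toward $0$ and has length at most $1/\sqrt3<r$. So all iterates stay in the domain, and Assumptions 1–5 hold.

Since $|x_t|+|x_{t+1}|\ge t^{-1/2}$, we have

$$2\sum_{t=1}^T|x_t|\ge r+\sum_{t=1}^{T-1}t^{-1/2}\ge r+2(\sqrt T-1).$$

As $T\delta\le r$, it follows that

$$R_T=G\Big(\sum_{t=1}^T|x_t|-\frac{T\delta}2\Big)\ge G(\sqrt T-1)\ge0.9\,G\sqrt T.$$

On the other hand, $P_2=P_4=P_5=0$, $P_1=0.1\,G\sqrt T$ and $P_3=2r^2G\sqrt T<0.79\,G\sqrt T$. Hence (3) fails. ∎

# B Related Work about Regret of Adaptive Methods

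Radan, its assumptions and the target bound are due to Yuan, Liu and Nie [1]. When $\beta_2=0$, Radan is the RadamNc method of Bécigneul and Ganea [5] without projection. That method extends AdamNC of Reddi, Kale and Kumar [6] by means of the cosine inequality of Zhang and Sra [3]. Bécigneul and Ganea already obtain a bound without a logarithm for geometrically decaying momentum. They also observe that the transport only needs to be an isometry.

The simplest earlier analysis of this family that we know is that of Alacaoglu, Malitsky, Mertikopoulos and Cevher [7]. It gives $O(\sqrt T)$ regret with constant momentum, which (5) does not. It is Euclidean, however, and has no gradient-difference term, so the mismatch between $z_t$ and $g_t$ does not arise there. Its step-length estimate for AdamNC still expands $m_t$ as a geometric sum. The identity for $g$ in (4) underlies Lemma 1 of [7], and it also appears, with summation by parts, in [11, Lemma G.4]. Heilman and Mohanty [12] show that projected Adan with constant parameters can have nonvanishing average regret on online problems.

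Several of our steps are standard:

- The telescoping in (10) is Zinkevich's [8].
- The square-root estimate behind (9) is that of Auer, Cesa-Bianchi and Gentile [9], familiar from AdaGrad [10].
- The inequality $2\langle x_t,\Delta x_t\rangle\ge|x_t|^2-|x_{t-1}|^2$ is the usual energy estimate for the implicit Euler scheme.
- The fact that a moving average with a constant coefficient does not increase a sum of squares is a case of Young's convolution inequality.

What we have not found elsewhere is the use of this energy estimate on all three recursions in (4), which compares Radan's direction directly with its normalizer.
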